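# Distributed Semi-supervised Learning with Mismatched Unlabeled Data: Minimax Rates for One-shot Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlabeled data let divide-and-conquer kernel regression use more processors, but the existing theory requires them to follow the true input distribution. This paper studies unlabeled data from a different distribution. Each processor holds $N$ true inputs, and there are $|D|$ labels in total. Every processor may also draw freely from a distribution with relative density error at most $\eta\le1/4$. The outputs of arbitrary local algorithms are averaged once.

Assume bounded labels, regularity $1/2\le r\le1$ and capacity $0<s\le1$. In the worst case over kernels, we prove that the centralized rate is attainable if and only if $N\gtrsim\eta^{1/r}|D|^{1/(2r+s)}$. More generally, the minimax risk has order
$$\max_{\ell\ge0}\left(\frac{\eta^{\ell(\ell+1)/(2r)}}{|D|N^\ell}\right)^{\frac{2r}{2r+s+\ell}},$$
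with constants depending on $r$, $s$ and the maximizing integer $\ell$, provided $N\ge\max\{2^{\ell+2},|D|^{(1-s)/(2r+s)}\}$. A multistage kernel ridge regression attains this rate. We also treat uniformly generated data on the $d$-dimensional torus. For an $\alpha$-Hölder regression function and a $\beta$-Hölder input density bounded below, with $0<\beta<\alpha$, the sharp condition is $N\gtrsim|D|^{d(1-\beta/\alpha)/(2\alpha+d)}$.

**Keywords:** learning theory, distributed learning, semi-supervised learning, synthetic data, distribution mismatch, minimax lower bounds

## 1. Introduction

When data are kept on $m$ processors and cannot be pooled, a simple way to predict is to send the query to every processor and average the answers. Averaging reduces variance but leaves bias unchanged, so it matches centralized learning only if $m$ is not too large. Chang et al. (2017) showed that unlabeled data relax this restriction. Their algorithm, distributed semi-supervised kernel ridge regression (DSKRR), gives unlabeled inputs the label zero and rescales the observed labels.

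Their theorems assume that the unlabeled inputs follow the true marginal distribution $\rho_X$. Their real-data experiment instead generates them uniformly from a box, and they remark on the mismatch. Public records, reference populations and generative models likewise supply many inputs from a distribution $\nu\ne\rho_X$. We ask how much such data are worth.

Suppose that processor $j$ holds $n$ labeled examples and $N-n\ge0$ further inputs from $\rho_X$. Write $|D|=mn$ and $|D^*|=mN$. The supply from $\nu$ is unlimited, so we regard $\nu$ as known. Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H_K$, and put
$$K_x=K(\cdot,x),\qquad L_\nu f=\int f(x)K_x\,d\nu,\qquad L_Kf=\int f(x)K_x\,d\rho_X.$$

Our algorithm has a regularization parameter $0<\lambda\le1$ and a ratio $0<\bar q\le1/2$. Let $k\ge1$ be the least integer with $\bar q^{\,k}\le\lambda$, and set $\tau_t=\lambda\bar q^{\,t-k}$ for $0\le t\le k$. Processor $j$ computes the mean $\hat b_j$ of $yK_x$ over $\lceil n/2\rceil$ labeled examples. From its other inputs it forms disjoint blocks of sizes $N_t=\lfloor2^{t-k-3}N\rfloor$, $2\le t\le k$. Let $L_{j,t}$ be the empirical version of $L_K$ on block $t$. Define $f_{j,0}=0$ and
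$$f_{j,t}=(L_\nu+\tau_tI)^{-1}\big[\hat b_j+(L_\nu-L_{j,t})f_{j,t-1}\big],\qquad \bar f=\frac1m\sum_{j=1}^mf_{j,k}.\tag{1}$$
The second term in the bracket is absent for $t=1$.

Apart from the sample splitting, the first stage is DSKRR with infinitely many draws from $\nu$. Each later stage labels those draws with the current estimate, corrects the mismatch with fresh true inputs, and lowers the regularization. All stages are local, so each processor still releases one real number per query.

We prove that mismatched data with relative error $\eta$ multiply the admissible number of processors by $\eta^{-1/r}$, and that in the worst case no local algorithm does better. Past this limit we identify a sequence of phases in which (1) remains optimal, under the conditions of Theorem 2. A fixed mismatch therefore does not raise the order of the limit in general. It does when the mismatch is smooth, and we determine the exact gain for Hölder classes.

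## 2. Theoretical Assessments

All observations are independent. Labeled examples follow a distribution $\rho$ with regression function $f_\rho$, and $\|\cdot\|_\rho$, $\|\cdot\|_\nu$ are the norms of $L^2_{\rho_X}$, $L^2_\nu$. We normalize $|y|\le1$ and $K(x,x)\le1$. The regularity and capacity conditions are the usual ones:
$$f_\rho=L_K^rh_\rho,\qquad\|h_\rho\|_\rho\le1,\qquad\tfrac12\le r\le1,\tag{2}$$
$$\mathcal N(\lambda):=\mathrm{Tr}\big((L_K+\lambda I)^{-1}L_K\big)\le\lambda^{-s}\quad\text{for all }\lambda>0,\qquad0<s\le1.\tag{3}$$
We measure mismatch by
$$\rho_X\ll\nu,\qquad\Big|\frac{d\rho_X}{d\nu}-1\Big|\le\eta,\qquad0<\eta\le\tfrac14.\tag{4}$$
The upper bound needs only the following consequence of (4), which does not require a density:
$$\big|\|g\|_\rho^2-\|g\|_\nu^2\big|\le\eta\big(\|g\|_\nu^2+\lambda\|g\|_K^2\big)\qquad\text{for all }g\in\mathcal H_K.\tag{5}$$

**Theorem 1** *Assume (2) and (5) with $0<\eta\le1/4$. Run (1) with $\bar q=(2\eta)^{1/r}$, and suppose that $k=1$ or $N\ge2^{k+1}$. Then, with an absolute constant $C$,*
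$$E\|\bar f-f_\rho\|_\rho^2\le C\left[\lambda^{2r}+\frac{\mathcal N(\lambda)}{|D|}\prod_{i=1}^{k-1}\max\Big\{1,\frac{256(2\bar q)^i}{N\lambda}\Big\}\right].\tag{6}$$

In particular, $\nu$ may be the empirical measure of a finite synthetic sample satisfying (5). Each stage of (1) is then a finite linear system.

To state the converse, call $\bar f=m^{-1}\sum_j\mathcal A_j$ an *averaging estimator* if each $\mathcal A_j$ is a function on $\mathcal X$ computed from the data of processor $j$. The local algorithms may differ, use independent randomness, and know $K$, $\nu$ and all parameters. Their outputs need not lie in $\mathcal H_K$. Deterministic weights can be absorbed into the $\mathcal A_j$. Define
$$\mathcal R=\sup_{\mathcal X,K,\nu}\ \inf_{\bar f}\ \sup_\rho E\|\bar f-f_\rho\|_\rho^2,$$
where $\bar f$ ranges over averaging estimators and $\rho$ satisfies (2)–(4). Put
$$q=\eta^{1/r},\qquad\lambda_\ell=\left(\frac{q^{\ell(\ell+1)/2}}{|D|N^\ell}\right)^{\frac1{2r+s+\ell}},\qquad\ell=0,1,2,\dots\tag{7}$$
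This sequence tends to zero, and $\lambda_0^{2r}=|D|^{-2r/(2r+s)}$ is the centralized rate.

**Theorem 2** *Let $\ell$ maximize $\lambda_\ell$. There are positive constants $c_\ell,C_\ell$, depending only on $\ell,r,s$, with the following properties.*

*(a) If $\ell=0$ or $N\ge2^{\ell+2}$, then $\mathcal R\le C_\ell\lambda_\ell^{2r}$.*

*(b) If $\ell\le1$ or $N\ge|D|^{(1-s)/(2r+s)}$, then $\mathcal R\ge c_\ell\lambda_\ell^{2r}$.*

*If $\eta\le|D|^{-\gamma}$ with $\gamma>0$, then $\ell\le1/(2\gamma)$, so the constants depend only on $\gamma,r,s$.*

The condition in (b) holds whenever $m\le|D|^{(2r+2s-1)/(2r+s)}$. It thus covers the whole range of $m$ for which Chang et al. (2017) obtain the optimal rate. The boundary of the optimal phase needs neither side condition.

**Corollary 3** *Let $T=\max\{1,\eta^{1/r}|D|^{1/(2r+s)}/N\}$. For all $m\ge1$, $N\ge n\ge1$ and $0<\eta\le1/4$,*
$$c\,T^{\frac{2r}{2r+s+1}}\le|D|^{\frac{2r}{2r+s}}\,\mathcal R\le C\,T^{2r},$$
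*where $c,C>0$ depend only on $r,s$. Hence averaging attains the centralized rate if and only if*
$$m=\mathcal O\big(\eta^{-1/r}|D^*||D|^{-\frac1{2r+s}}\big).\tag{8}$$

The upper bound says that $\mathcal R\lesssim|D|^{-2r/(2r+s)}+\eta^2N^{-2r}$. For DSKRR with unlimited draws from $\nu$, the factor $N^{-2r}$ is lost. Indeed, its mean $(L_\nu+\lambda I)^{-1}L_Kf_\rho$ depends on $\rho$ only through $f_\rho\,d\rho_X$. Take $\nu$ uniform on $\{-1,1\}$, $K(x,x')=c\mathbf 1_{x=x'}$, $d\rho_X=(1\pm\eta x)d\nu$ and $f_\rho=c'/(1\pm\eta x)$, with small constants $c,c'$. The two distributions give the same mean, so for every $\lambda$ one of them has squared bias at least of order $\eta^2$.

For example, let $r=s=1/2$, $N=n$ and $\eta=|D|^{-1/6}$. This version of DSKRR has worst-case error at least of order $|D|^{-1/3}$. Algorithm (1) attains the optimal rate $|D|^{-2/3}$ with up to order $|D|^{2/3}$ processors. For fixed $\eta$ the limit is of order $|D|^{1/3}$.

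Uniformly generated data have a mismatch that does not tend to zero, but it may be smooth. Let $\nu$ be uniform on the torus $\mathbb T^d$. Fix $0<\beta<\alpha$ and $A\ge2$. Let $\mathcal R'$ be the minimax risk of averaging estimators over all $\rho$ with $|y|\le1$ and
$$\|f_\rho\|_{C^\alpha}\le1,\qquad w=\frac{d\rho_X}{d\nu}\ge\frac1A,\qquad\|w\|_{C^\beta}\le A,$$
where $C^\alpha$ and $C^\beta$ are Hölder spaces.

**Theorem 4** *Put $\theta=1-\beta/\alpha$. With positive constants depending only on $\alpha,\beta,d,A$,*
$$\mathcal R'\le C\big(|D|^{-\frac{2\alpha}{2\alpha+d}}+N^{-\frac{2\alpha}{\theta d}}\big).$$
*If $N\le|D|^{\theta d/(2\alpha+d)}$, then $\mathcal R'\ge c\,(|D|N)^{-2\alpha/(2\alpha+d+\theta d)}$. Hence the rate $|D|^{-2\alpha/(2\alpha+d)}$ is attainable if and only if $N\gtrsim|D|^{\theta d/(2\alpha+d)}$.*

With no true unlabeled data, the sharp limit is therefore $m\asymp|D|^{(2\alpha+d\beta/\alpha)/(2\alpha+d)}$. Its exponent increases from $2\alpha/(2\alpha+d)$ to $1$ as $\beta$ goes from $0$ to $\alpha$.

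## 3. Related Work and Discussion

The centralized rate was established by Caponnetto and De Vito (2007). Conditions under which averaging retains it appear in (Zhang et al., 2015; Lin et al., 2017; Mücke and Blanchard, 2018). Without unlabeled data, Lin and Cevher (2020) reach essentially $|D|^{(2r+s-1)/(2r+s)}$ processors.

Zero labels were used for unlabeled inputs in (Caponnetto and Yao, 2010; Blanchard and Krämer, 2010). Chang et al. (2017) brought them to distributed learning and obtained the sufficient condition
$$m\le\min\big\{|D|^{\frac{2r+2s-1}{2r+s}},\ |D^*||D|^{-\frac{s+1}{2r+s}}\big\}.$$
Extensions include (Guo et al., 2017; Li et al., 2019). These analyses take the unlabeled inputs from $\rho_X$. Dang et al. (2026) study pseudo-labeling with fresh unlabeled inputs, but not the limits of distributed averaging. Necessary conditions on $m$ in (Shang and Cheng, 2017; Liu et al., 2018) concern specific estimators. To our knowledge, Theorems 2 and 4 are the first minimax results for averaging with mismatched unlabeled data. Their lower bounds apply to every local algorithm.

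Several ingredients have precedents.

- One stage of (1) is a preconditioned step of the kind used in (Shamir et al., 2014; Lin et al., 2020), where each step costs a round of communication. Here the steps are local. Their noise can then grow, and the schedule $\tau_t$ controls this growth.
- Removing bias through products of independent estimates underlies (Robins et al., 2008; Kong and Valiant, 2018). The frequency allocation in Theorem 4 is in the spirit of the hyperbolic truncation of Robins et al.
- Lemma 6 below is a version of the classical Chapman–Robbins and Bhattacharyya arguments. See also (Brown and Low, 1996; Derumigny and Schmidt-Hieber, 2023).
- Our hard distributions use the matching polynomial of a path (Heilmann and Lieb, 1972). It makes the signal depend on a chain of hidden correlations while keeping $f_\rho$ in $\mathcal H_K$.

Our lower bounds do not cover nonlinear fusion or repeated communication. The kernel used for Theorem 2(b) depends on the sample sizes and on $\eta$. We do not treat $r<1/2$, and we do not determine the exact risk when the side conditions of Theorem 2 fail. The paper contains no experiments.

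## 4. Error Decomposition

Drop the processor index, and put $g_t=Ef_t$. Independence gives
$$E\|\bar f-f_\rho\|_\rho^2=\|g_k-f_\rho\|_\rho^2+\frac1mE\|f_k-g_k\|_\rho^2.\tag{9}$$
We follow both terms through the stages. Write
$$B_t=L_\nu+\tau_tI,\qquad\Delta=L_K-L_\nu,\qquad\|g\|_t=\|B_t^{1/2}g\|_K,$$
$$\sigma_t^2=\sup_{\|u\|_K\le1}\operatorname{Var}\langle u,B_t^{1/2}f_t\rangle_K.$$
The norms $\|\cdot\|_t$ decrease with $t$. Since $\tau_t\ge\lambda$, condition (5) yields
$$\|B_t^{-1/2}\Delta B_t^{-1/2}\|\le\eta,\qquad(1-\eta)B_t\preceq L_K+\tau_tI\preceq(1+\eta)B_t.\tag{10}$$

**Proposition 5** *Under the assumptions of Theorem 1, $\|g_t-f_\rho\|_t\le5\tau_t^r$ for $0\le t\le k$. Moreover, $\sigma_1\le2/\sqrt n$, and for $t\ge2$,*
$$\sigma_t\le\frac2{\sqrt n}+\eta\sigma_{t-1}+\sqrt{\frac2{N_t}}\Big(6+\frac{\sigma_{t-1}}{\sqrt{\tau_{t-1}}}\Big).\tag{11}$$

**Proof** By (2), we may write $f_\rho=L_K^{r-1/2}h$ with $\|h\|_K\le1$. In particular, $\|f_\rho\|_K\le1$. Let $f_t^\circ=(L_K+\tau_tI)^{-1}L_Kf_\rho$. By (10),
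$$\|f_t^\circ-f_\rho\|_t^2\le\frac43\sup_{x>0}\frac{\tau_t^2x^{2r-1}}{x+\tau_t}\le4\tau_t^{2r}.$$
Block $t$ is independent of $f_{t-1}$, so $B_tg_t=L_Kf_\rho-\Delta g_{t-1}$. Also $B_tf_t^\circ=L_Kf_\rho-\Delta f_t^\circ$. Subtracting and using (10) gives $\|g_t-f_t^\circ\|_t\le\eta\|g_{t-1}-f_t^\circ\|_t$. Hence
$$\|g_t-f_\rho\|_t\le\eta\|g_{t-1}-f_\rho\|_{t-1}+\tfrac52\tau_t^r.$$
We have $\eta\tau_{t-1}^r=\tau_t^r/2$. Since $\tau_0\ge1$, we also have $\|f_\rho\|_0^2\le1+\tau_0\le2\tau_0^{2r}$. The first assertion follows by induction. For $t\ge1$ we have $\tau_t\le1$, so it also gives $\|g_t\|_\infty\le\|g_t\|_K\le6$.

For the variance, write
$$B_t(f_t-g_t)=(\hat b-E\hat b)-\Delta(f_{t-1}-g_{t-1})-(L_t-L_K)f_{t-1}.$$
Pair this with $v=B_t^{-1/2}u$, where $\|u\|_K\le1$. By (10), $\|v\|_\rho^2\le2$.

The first term has variance at most $4/n$, and it is the only term when $t=1$. The second has variance at most $\eta^2\sigma_{t-1}^2$, because $\|B_{t-1}^{-1/2}\Delta B_t^{-1/2}\|\le\eta$. The third is centered given $f_{t-1}$, and its second moment is at most
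$$\frac1{N_t}\int v(x)^2E[f_{t-1}(x)^2]\,d\rho_X\le\frac2{N_t}\Big(36+\frac{\sigma_{t-1}^2}{\tau_{t-1}}\Big).$$
Here we used $\|B_{t-1}^{-1/2}K_x\|_K^2\le1/\tau_{t-1}$. Minkowski's inequality gives (11). ∎

Each stage thus multiplies the inherited bias by $\eta$, and may multiply the variance by about $1/(N_t\tau_{t-1})$. The next lemma is used to show that this price cannot be avoided.

**Lemma 6** *Let $P_0$ and finitely many $P_i\ll P_0$ be possible laws of one processor's data. Let $\vartheta_i$ be real targets and let $\sum_ic_i=0$. Put*
$$S=\sum_ic_i\frac{dP_i}{dP_0},\qquad\delta=\Big|\sum_ic_i\vartheta_i\Big|.$$
*For any average $U=m^{-1}\sum_jU_j$ of real local statistics with finite second moments,*
$$\max_i|E_iU-\vartheta_i|\ge\frac{\delta}{2\sum_i|c_i|}\qquad\text{or}\qquad\operatorname{Var}_0U\ge\frac{\delta^2}{4mE_0S^2}.$$

**Proof** Suppose that the first inequality fails. Since $E_0S=0$, the Cauchy–Schwarz inequality gives
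$$\frac\delta2\le\Big|\frac1m\sum_jE_0[U_jS]\Big|\le(E_0S^2)^{1/2}\Big(\frac1m\sum_j\operatorname{Var}_0U_j\Big)^{1/2}=\big(mE_0S^2\operatorname{Var}_0U\big)^{1/2}.\qquad∎$$

## 5. Proofs

### 5.1 The upper bound

**Proof of Theorem 1** Let $\pi_i=\max\{1,256(2\bar q)^i/(N\lambda)\}$. For $t\ge2$ and $i=k-t+1$, we have $N_t\ge2^{-i-3}N$ and $\tau_{t-1}=\lambda\bar q^{-i}$. Since $N\ge n$ and $\eta\le1/4$, inequality (11) implies
$$\sigma_t\le\Big(\eta+4\sqrt{\frac{(2\bar q)^i}{N\lambda}}\Big)\sigma_{t-1}+\frac{26\cdot2^{i/2}}{\sqrt n}\le\frac{\sqrt{\pi_i}}2\sigma_{t-1}+\frac{26\cdot2^{i/2}}{\sqrt n}.$$
Iterating and summing $\sum_i2^{1-i/2}$ gives $\sigma_k^2\le Cn^{-1}\prod_{i<k}\pi_i$.

The covariance operator of $f_k$ is at most $\sigma_k^2B_k^{-1}$. By (10),
$$E\|f_k-g_k\|_\rho^2\le\sigma_k^2\,\mathrm{Tr}(L_KB_k^{-1})\le2\sigma_k^2\mathcal N(\lambda).$$
Proposition 5 and (10) also give $\|g_k-f_\rho\|_\rho^2\le50\lambda^{2r}$. Substitution in (9) proves (6). ∎

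### 5.2 The lower bound

**Proposition 7** *We always have $\mathcal R\ge c\lambda_0^{2r}$. Let $\ell\ge1$ satisfy $N\lambda_\ell\le q^\ell$. If $\ell\ge2$, assume also that $N\lambda_\ell\ge q^{\ell+1}$ and $N\ge\lambda_\ell^{s-1}$. Then $\mathcal R\ge c_\ell\lambda_\ell^{2r}$.*

**Proof** Labels take the values $\pm1$ throughout.

For the first assertion put $\lambda=\lambda_0$. Let $\rho_X=\nu$ give mass $\lambda$ to each of $\lfloor\lambda^{-s}\rfloor$ points, on which $K$ is the identity matrix. Put the remaining mass at a point where $K$ and $f_\rho$ vanish. Every choice of values $f_\rho=\pm\frac12\lambda^{r+(s-1)/2}$ on the former points satisfies (2) and (3). Changing one sign changes the law of all the data by Kullback–Leibler divergence $\mathcal O(|D|\lambda^{2r+s})=\mathcal O(1)$. Assouad's lemma (Tsybakov, 2009) gives risk at least $c\lambda^{2r}$.

Now let $\ell\ge1$, $\lambda=\lambda_\ell$ and $k=\ell+1$. Constants below depend only on $\ell,r,s$.

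*Step 1: the kernel.* Put $t_i=\lambda q^{i-k}$ for $1\le i\le k$, so that $t_1\le1/N$. Choose a mass $Q$ and positive integers $G,d_1,\dots,d_k$ as follows.

- If $\ell=1$, take $Q=t_1$, $G=\lfloor t_1^{-s}\rfloor$, $d_1=1$ and $d_2=\lfloor q^{-s}\rfloor$.
- If $\ell\ge2$, take $Q=1/N$, $G=\lfloor N\lambda^{1-s}\rfloor$ and $d_i=\lfloor1/(Nt_i)\rfloor$.

In both cases,
$$NQ\le1,\qquad GQ\le1,\qquad t_id_i\le Q,\qquad Gd_i\le t_i^{-s},\tag{12}$$
and, by (7),
$$\frac{G\,d_1\cdots d_k}{NQ}\ge c\lambda^{-s}\prod_{i=1}^\ell\frac1{Nt_i}=c|D|\lambda^{2r}.\tag{13}$$

An input is either a null point or a pair $(g,z)$. Here $g\in\{1,\dots,G\}$ is its group, and $z=(z_{i,v})_{i\le k,\,v\le d_i}$ is an array of signs. Under $\nu$, each group has mass $Q$ and the signs are independent and uniform. The kernel vanishes at the null point. Elsewhere, with $\kappa_0=k^{-1/s}/2$, set
$$K\big((g,z),(g',z')\big)=\kappa_0\mathbf 1_{g=g'}\sum_{i=1}^k\frac{t_i}Q\sum_{v=1}^{d_i}z_{i,v}z'_{i,v}.$$
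By (12), $K(x,x)\le1$. The functions $\phi_{g,i,v}=z_{i,v}\mathbf 1_g/\sqrt Q$ are orthonormal in $L^2_\nu$, and they are eigenfunctions of $L_\nu$ with eigenvalues $\kappa_0t_i$.

Any marginal satisfying (4) has $L_K\preceq2L_\nu$ on $\mathcal H_K$. It therefore satisfies (3), since
$$\mathcal N(\tau)\le\sum_iGd_i(2\kappa_0t_i/\tau)^s\le\tau^{-s}.$$

*Step 2: the distributions.* Fix a group $g$ and hidden indices $v=(v_1,\dots,v_k)$ with $v_i\le d_i$. Abbreviate $z_i=z_{i,v_i}$ and $z_0=y$. Define polynomials in $u=(u_1,\dots,u_k)$ by $w_k=w_{k+1}=1$, $F_k=z_k$ and
$$w_i=w_{i+1}+u_{i+1}z_iz_{i+1}w_{i+2}\quad(0\le i<k),\qquad F_i=z_i-u_{i+1}F_{i+1}\quad(1\le i<k).$$
Thus $w_i$ is a sum over the matchings of the path $i,\dots,k$, in which edge $\{e-1,e\}$ has weight $u_ez_{e-1}z_e$.

On group $g$, let $\rho_u$ have input density $w_1$ with respect to $\nu$ and regression function
$$f_u=u_1F_1=\sum_{i=1}^k\vartheta_i(u)z_i,\qquad\vartheta_i(u)=(-1)^{i-1}u_1\cdots u_i.$$
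Elsewhere the density is $1$ and $f_u=0$. We restrict $u$ to the box
$$|u_1|\le a:=\frac{\kappa_0t_1^r}{\sqrt{2kQ}},\qquad|u_i|\le b:=\frac\eta{2k}\quad(i\ge2).$$
Every nonempty matching has mean zero, and $|w_1-1|\le(1+b)^k-1\le\eta$. Also $|f_u|\le2a\le1$, because $t_1^r\le\sqrt Q$. So $\rho_u$ is a probability distribution satisfying (3) and (4).

To check (2), define $V:\mathbb R^k\to L^2_{\rho_X}$ by $V\xi=\sum_i\xi_i\phi_{g,i,v_i}$. By (4), its Gram matrix $\Sigma$ satisfies $I/2\preceq\Sigma\preceq2I$. All other features are orthogonal to the range of $V$, since the density does not involve their signs. Hence $L_KV=V\Gamma\Sigma$, where $\Gamma=\operatorname{diag}(\kappa_0t_i)$. Inverting $L_K$ on the range of $V$, we obtain
$$\|V\|\le\sqrt2,\qquad\|L_K^{-1}V\Gamma\|=\|V\Sigma^{-1}\|\le\sqrt2.$$
The Heinz inequality gives $\|L_K^{-r}V\Gamma^r\|\le\|V\|^{1-r}\|L_K^{-1}V\Gamma\|^r\le\sqrt2$. Since $|\vartheta_i|\le a\eta^{i-1}$ and $t_i^r=t_1^r\eta^{i-1}$,
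$$\|L_K^{-r}f_u\|_\rho^2\le2\sum_i\frac{Q\vartheta_i^2}{(\kappa_0t_i)^{2r}}\le1.$$

*Step 3: a cancellation.* Write $\equiv$ for equality modulo $u_2^2,\dots,u_k^2$. We claim that $F_iw_i\equiv z_iw_{i+1}$ for $1\le i\le k$. This is clear for $i=k$. The downward induction step is
$$F_iw_i\equiv z_iw_{i+1}+u_{i+1}\big(z_{i+1}w_{i+2}-F_{i+1}w_{i+1}\big)\equiv z_iw_{i+1}.$$
Relative to $\rho_0$, the likelihood ratio of a labeled example in group $g$ is therefore
$$w_1(1+yf_u)\equiv w_1+u_1z_0z_1w_2=w_0.\tag{14}$$
That of an unlabeled input in group $g$ is $w_1$, and all other observations have ratio $1$. Let $\Lambda_u$ be the product of these ratios over one processor.

*Step 4: a signed combination of small norm.* Put $p=\ell(\ell+1)$. Lagrange interpolation gives numbers $\omega_h$, depending only on $p$, such that
$$\sum_{h=-p}^p\omega_h\varphi(hb/p)=b\varphi'(0)$$
for all polynomials $\varphi$ of degree at most $2p$. Apply this functional in each of $u_2,\dots,u_k$, and take the difference between $u_1=a$ and $u_1=0$. Call the resulting functional $\mathcal D$.

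It is a combination of evaluations in the box, whose weights sum to zero and have absolute sum at most $C$. It annihilates a monomial unless the degree in $u_1$ is positive and every other degree is either $1$ or greater than $2p$. Moreover, $|\mathcal D\vartheta_k|=ab^\ell$.

Set $S_v=\mathcal D\Lambda_u=S_v'+S_v''$, where $S_v'$ comes from the monomials of degree exactly one in each of $u_2,\dots,u_k$. Let $Z$ be the number of the processor's inputs in group $g$, and let $\mathcal E$ be the event that at least one of them is labeled. The coefficients of $\Lambda_u$ have absolute sum at most $C^Z$, and $\Lambda_u$ does not depend on $u_1$ outside $\mathcal E$. Thus
$$|S_v'|\le ab^\ell C^Z\mathbf 1_{\mathcal E},\qquad|S_v''|\le ab^{\ell+2p}C^Z\mathbf 1_{\mathcal E}.\tag{15}$$
The variable $Z$ is binomial with mean $NQ\le1$. Union bounds over labeled inputs, and over pairs of inputs, give
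$$E_0[C^{2Z}\mathbf 1_{\mathcal E}]\le C'nQ,\qquad E_0[C^{2Z}\mathbf 1_{\mathcal E}\mathbf 1_{Z\ge2}]\le C'(nQ)(NQ).\tag{16}$$

Let $\bar S$ be the average of $S_v$ over $v_1,\dots,v_\ell$, with $g$ and $v_k$ fixed. We claim that
$$E_0\bar S^2\le Ca^2b^{2\ell}\,\frac{(nQ)(NQ)}{d_1\cdots d_\ell}.\tag{17}$$

If $\ell=1$, the left side of (14) equals $1+u_2z_1z_2+u_1(1-u_2^2)yz_1$, which $\mathcal D$ annihilates. So $S_v=0$ when $Z\le1$. Since $d_1=1$, (17) follows from (15) and (16).

If $\ell\ge2$, we first show that the $S_v'$ are pairwise orthogonal. Condition on the labels and on the groups of all inputs. By (14), each term of $S_v'$ arises by choosing one matching for each input in group $g$, in such a way that every edge of the path is used. A matching covers each vertex at most once, and different inputs have independent signs. For every level $i$, the term therefore contains the sign $z_{i,v_i}$ of some input to the first power. If $\tilde v_i\ne v_i$, then $S'_{\tilde v}$ does not involve that sign. Hence $E_0S_v'S'_{\tilde v}=0$ for $v\ne\tilde v$.

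Combining this with (15) and (16),
$$E_0\bar S^2\le Ca^2b^{2\ell}nQ\big[(d_1\cdots d_\ell)^{-1}+b^{4p}\big].$$
The assumption $N\lambda\ge q^{\ell+1}$ gives $d_i\le q^{-i}$. As $q\ge\eta^2$, we get $d_1\cdots d_\ell\le\eta^{-p}\le b^{-4p}$. Since $NQ=1$, this proves (17).

*Step 5: conclusion.* Let an averaging estimator have finite maximal risk $R$. Put
$$U_{g,v_k}=Q^{-1/2}\langle\bar f,\phi_{g,k,v_k}\rangle_\nu.$$
The corresponding coefficient of $f_u$ is $\vartheta_k(u)$, so (4) gives $|E_uU_{g,v_k}-\vartheta_k(u)|^2\le2R/Q$. Apply Lemma 6 with $S=\bar S$ and $\delta=ab^\ell$.

If its first alternative holds for some $(g,v_k)$, then $R\ge cQa^2b^{2\ell}\ge c'\lambda^{2r}$. Otherwise the second holds for all $Gd_k$ pairs. Bessel's inequality under $\rho_0$, together with (17) and (13), then gives
$$R\ge Q\sum_{g,v_k}\operatorname{Var}_0U_{g,v_k}\ge c\,\frac{G\,d_1\cdots d_k}{mn\,NQ}\ge c'\lambda^{2r}.\qquad∎$$

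**Proof of Theorem 2** By (7), $\lambda_i$ is a weighted geometric mean of $\lambda_{i-1}$ and $q^i/N$, with positive weights. A maximizing index therefore satisfies
$$N\lambda_\ell\ge q^{\ell+1},\qquad\text{and}\qquad N\lambda_\ell\le q^\ell\ \text{ if }\ell\ge1.\tag{18}$$
Since $\lambda_\ell\ge\lambda_0$, Proposition 7 proves (b). For $\ell\ge1$ we also have $q^\ell\ge\lambda_0$, which gives $\ell\le1/(2\gamma)$ when $\eta\le|D|^{-\gamma}$.

For (a), take $\lambda=256\cdot8^{\ell+1}\lambda_\ell$. If $\lambda>1$, the zero estimator suffices. Otherwise, $\bar q\le4q$ and (18) give $N\lambda\ge256(2\bar q)^{\ell+1}$. We check the block condition of Theorem 1.

- If $k\ge\ell+2$, then $\bar q^{\,k-1}>\lambda$ and $\bar q\le1/2$ imply $N\ge2^{k+1}$.
- If $2\le k\le\ell+1$, the same inequality follows from $N\ge2^{\ell+2}$.

In (6), the factors with $i>\ell$ equal one. By (18), those with $i\le\ell$ are at most $q^i/(N\lambda_\ell)$, and these numbers are at least one. The second term in the bracket is thus at most
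$$\frac{\lambda_\ell^{-s}}{|D|}\,\frac{q^{\ell(\ell+1)/2}}{(N\lambda_\ell)^\ell}=\lambda_\ell^{2r}.\qquad∎$$

**Proof of Corollary 3** For the upper bound, take $\lambda=\max\{\lambda_0,512\bar q/N\}$ and repeat the preceding argument with $\ell=0$. If $T=1$, the lower bound is the first assertion of Proposition 7. If $T>1$, then $\lambda_1=\lambda_0T^{1/(2r+s+1)}\le q/N$, and Proposition 7 applies with $\ell=1$. ∎

### 5.3 Uniformly generated data

**Proof of Theorem 4**

*Upper bound.* Let $J$ be the largest integer with
$$2^J\le\min\{|D|^{1/(2\alpha+d)},N^{1/(\theta d)}\}.$$
It suffices to attain risk $C2^{-2\alpha J}$. We may assume that $J$ exceeds a large constant, since otherwise the zero estimator does so. Put $J_0=\lfloor\theta J\rfloor$, so that $2^{J_0d}\le N$.

For integers $a\ge0$, let $P_a$ be the Fourier multiplier $\chi(2^{-a}\xi)$. Here $\chi$ is smooth and even, equals one for $|\xi|\le1$, and vanishes for $|\xi|\ge2$. We use the standard bounds
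$$\|\Phi_a\|_1\le C,\qquad\|\Phi_a\|_2^2\le C2^{ad},\qquad\|g-P_ag\|_\infty\le C2^{-a\zeta}\|g\|_{C^\zeta}\quad(\zeta=\alpha,\beta),$$
where $\Phi_a$ is the convolution kernel of $P_a$. Each processor reserves $\lceil n/2\rceil$ labeled examples. It splits its other inputs into a bounded number of blocks, each of size at least $cN$.

The first block is used to reweight $\nu$. Estimate the $\mathcal O(2^{J_0d/4})$ Fourier coefficients of $P_{\lfloor J_0/4\rfloor}w$ by sample means. By Hoeffding's inequality, all errors are at most $2^{-3J_0d/8}$, except with probability $C2^{J_0d/4}\exp(-c2^{J_0d/4})$. Let $\hat w$ be an element closest to this estimate, in the supremum norm, of a finite $2^{-J}$-net of the admissible densities.

Put $u=w/\hat w-1$. We always have $\|u\|_{C^\beta}\le C$. For some $\gamma=\gamma(\alpha,\beta,d)>0$, we also have $\|u\|_\infty\le2^{-\gamma J}$ outside an event of probability $\exp(-2^{\gamma J})$. Condition on $\hat w$, and suppose first that this bound holds.

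The mean $\hat g_a(x)$ of $y_e\Phi_a(x-x_e)/\hat w(x_e)$ over the reserved examples is unbiased for $P_a((1+u)f_\rho)(x)$. Its variance is at most $C2^{ad}/n$. Put
$$u_{J_0}=P_{J_0}u,\qquad u_b=(P_b-P_{b-1})u\quad(J_0<b\le J+2).$$
In the same way, any other block gives unbiased estimates $\hat u_b$ with
$$\operatorname{Var}\hat u_b(x)\le C2^{bd}/N,\qquad E\hat u_b(x)^2\le C2^{(b-J_0)d}.$$

Let $\varepsilon=\beta\theta/(2\alpha)$, and define
$$\delta_{J_0}=\lfloor\gamma J/\alpha\rfloor,\qquad\delta_b=\lfloor\beta b/\alpha-\varepsilon(J-b)\rfloor\quad(J_0<b\le J+2).$$
All these numbers are at least $cJ$. For $b>J_0$,
$$\|u_b\|_\infty2^{\alpha\delta_b}\le C2^{-\alpha\varepsilon(J-b)},\qquad b-J_0-\delta_b\le2-(\theta-\varepsilon)(J-b).$$
Summing geometric series and adding the term $b=J_0$ gives
$$\sum_b\|u_b\|_\infty2^{\alpha\delta_b}\le C,\qquad\sum_b2^{(b-J_0-\delta_b)d/2}\le C.\tag{19}$$

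Define $\hat f_a=0$ for $a<0$. For $0\le a\le J$, put $B=\max\{J_0,a+2\}$ and
$$\hat f_a=\hat g_a-\sum_{b=J_0}^BP_a\big(\hat u_b\,\hat f_{a-\delta_b}\big).$$
The local output is $\hat f_J$. The recursion has bounded depth because $\delta_b\ge cJ$. We use a separate block at each depth, so that each $\hat u_b$ is independent of the factor it multiplies.

We prove by induction over the depth that
$$\|E\hat f_a-f_\rho\|_\infty\le C2^{-\alpha a},\qquad\sup_x\operatorname{sd}\hat f_a(x)\le Cn^{-1/2}2^{d\max\{a,J_0\}/2},\tag{20}$$
where sd denotes standard deviation. Both bounds are trivial for $a<0$. For $a\ge0$, put $v=u-P_Bu$. Then
$$E\hat f_a-f_\rho=(P_af_\rho-f_\rho)+P_a(vf_\rho)+\sum_{b=J_0}^BP_a\big(u_b(f_\rho-E\hat f_{a-\delta_b})\big).$$
Comparing Fourier supports shows that $P_a(vP_af_\rho)=0$. So the first two terms are $\mathcal O(2^{-\alpha a})$. The same holds for the sum, by induction and (19).

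For independent $X,Y$ we have $\operatorname{sd}(XY)\le(EX^2)^{1/2}\operatorname{sd}Y+|EY|\operatorname{sd}X$. By Minkowski's inequality and induction, the term of $\hat f_a$ indexed by $b$ has standard deviation at most
$$Cn^{-1/2}\big(2^{bd/2}+2^{ad/2}2^{(b-J_0-\delta_b)d/2}\big).$$
Summing over $b\le B$ and using (19) proves (20).

On the exceptional event we still have $\|u_{J_0}\|_\infty\le C$. The same induction then gives (20) with an extra factor $2^{CJ}$, which the probability $\exp(-2^{\gamma J})$ absorbs. Conditioning on the density estimates of all processors and averaging their outputs, we obtain
$$E\|\bar f-f_\rho\|_\rho^2\le C\big(2^{-2\alpha J}+2^{Jd}/|D|\big)\le C'2^{-2\alpha J}.$$

*Lower bound.* Choose dyadic widths $h\asymp(|D|N)^{-1/(2\alpha+d+\theta d)}$ and $H\asymp h^\theta$, with constants such that $4h\le H\le1$. The assumption on $N$ gives $NH^d\le C$.

Partition the torus into cubes of side $H$. On each, place a rescaled copy $\varphi_g$ of a fixed smooth bump that is supported inside the cube and equals one on the central cube of side $H/2$. Partition the central cubes into $(2h)^{-d}$ cubes of side $h$. On each of these, place a rescaled copy $\psi_i$ of a fixed nonzero smooth bump $\psi$ with $\int\psi=0$.

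For zero–one vectors $\xi,\zeta$, define
$$w=1+b\sum_i\zeta_i\psi_i,\qquad f_\rho=\frac aw\sum_g\xi_g\varphi_g,\qquad a=cH^\alpha,\quad b=ch^\beta,$$
with labels $\pm1$. The function $f_\rho-a\sum_g\xi_g\varphi_g$ is a sum of disjoint smooth bumps of width $h$ and height $\mathcal O(ab)$, and $ab\asymp c^2h^\alpha$. All these distributions are therefore admissible for small $c$.

Fix a small cube $i$ inside a large cube $g$, and fix all coordinates other than $(\xi_g,\zeta_i)$. The target $\vartheta_i=h^{-d}\langle f_\rho,\psi_i\rangle_\nu$ equals
$$-\xi_g\zeta_i\,ab\int\frac{\psi^2}{1+b\psi}.$$
Its mixed difference over the four choices of $(\xi_g,\zeta_i)$ has absolute value of order $ab$.

Let $w^0$ be the density at $(\xi_g,\zeta_i)=(0,0)$. Relative to that corner, a labeled example has likelihood ratio
$$1+\xi_g\,ay\varphi_g/w^0+\zeta_i\,b\psi_i/w^0.$$
For an unlabeled input the middle term is absent. The two perturbations are centered and orthogonal, with second moments $e_1\le Ca^2H^d$ and $e_2\le Cb^2h^d$. The mixed difference $S$ of one processor's likelihood ratios thus satisfies
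$$E_0S^2=\Psi(1,1)-\Psi(1,0)-\Psi(0,1)+\Psi(0,0),$$
where $\Psi(x,x')=(1+xe_1+x'e_2)^n(1+x'e_2)^{N-n}$. Bounding the mixed derivative of $\Psi$ gives
$$E_0S^2\le nNe_1e_2\exp\big(N(e_1+e_2)\big)\le CnNa^2b^2H^dh^d.$$

By Lemma 6, the statistic $U_i=h^{-d}\langle\bar f,\psi_i\rangle_\nu$ has, at one of the four corners, mean squared error at least
$$c\min\big\{a^2b^2,\ (|D|NH^dh^d)^{-1}\big\}\ge c'h^{2\alpha}.$$
Bessel's inequality gives $\|\bar f-f_\rho\|_\rho^2\ge ch^d\sum_i(U_i-\vartheta_i)^2$. Averaging over uniform $(\xi,\zeta)$ yields $\mathcal R'\ge ch^{2\alpha}$, which is the stated lower bound.

Finally, this bound exceeds $|D|^{-2\alpha/(2\alpha+d)}$ by a constant times a positive power of $|D|^{\theta d/(2\alpha+d)}/N$. Together with the upper bound, this proves the last assertion. ∎
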